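# Experimentation Under Contagion on Evolving Networks: Minimax Rates from the Growth of Time-Respecting Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the *average treatment effect* (ATE) over $N$ individuals and $T$ rounds when the interference graph changes over time and hidden states **spread** along its edges. We assume that the graphs do not depend on the treatment and are known $O(\log NT)$ rounds ahead, and that the finite-state dynamics satisfy a Dobrushin contraction with known mixing time $t_{\rm mix}$. Suppose the number of individuals reachable in $\ell$ rounds is at most about $\lambda^\ell$ everywhere and at least about $\lambda^\ell$ on average, at the relevant lags. We prove that the minimax mean squared error (MSE), over **all** designs and estimators, is

$$\min\Big\{(NT)^{-\frac{2}{2+t_{\rm mix}\log\lambda}},\ \frac1T\Big\}$$

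up to logarithmic factors. The optimal design is a random clustering of space-time along time-respecting paths, paired with an estimator that extrapolates in the random priorities. For $T\ge t_{\rm mix}\log NT$, we deduce the rate for worst-case bounded-degree sequences, for moving points of bounded speed and density, and for sparse dynamic Erdős–Rényi graphs. In the last case, the exponent is an explicit function of the edge turnover.

## 1 Introduction

In a changing network, people carry the effect of a treatment with them. A user who receives a promotion becomes more active and changes the behavior of the people she meets today. They in turn affect the people they meet tomorrow. A treatment can thus reach many individuals who were never adjacent to its recipient, even if every day's graph is sparse.

Jia, Frazier, Kallus and Yu (2025) introduced a model of experiments with time-varying interference graphs and arbitrarily non-stationary Markovian outcomes. They bound the MSE of a truncated Horvitz–Thompson estimator by roughly $1/NT$ times a measure of graph complexity, and they name moving points and dynamic Erdős–Rényi graphs as target applications. In their formal model, a state responds to the neighbors' *treatments* but not to the neighbors' *states*, so an effect stops after one hop. They give no lower bound.

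We let effects travel any number of hops, and ask: **which feature of an evolving network determines how accurately an experiment can measure the ATE?** For networks with regular growth, the answer is the growth rate of the set reachable by time-respecting paths. This rate cannot be read from a single snapshot. A fixed matching permits MSE $\tilde O(1/NT)$, while a matching that changes every round can force a polynomially larger MSE on every design.

### 1.1 Our Contributions

All results assume treatment-independent graphs and the contraction in Assumption 2.1.

1. **The Minimax Rate.** We determine the minimax MSE, up to logarithmic factors, for every graph sequence whose maximal and average reach grow at a common rate $\lambda\ge1$ (Theorem 4.3). The upper bound uses a non-adaptive design that looks $O(\log NT)$ rounds ahead in the graph sequence. The lower bound holds even for designs that know the whole sequence and adapt to past outcomes.

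2. **Contraction Controls Interactions of Every Order.** Our mixing assumption only limits the effect of changing one neighbor's state. We show that it also bounds the total strength of $k$-way interactions for every $k$, on any graph sequence (Lemma A.1). This lets us remove the bias caused by neighboring clusters at a polylogarithmic cost when degrees are polylogarithmic.

3. **The Cost of Edge Turnover.** Consider a dynamic Erdős–Rényi graph with fixed mean degree $c$, in which each pair is resampled with fixed probability $p>0$ per round. If $T\ge t_{\rm mix}\log NT$, the expected minimax MSE has the rate above with
$$\lambda=\tfrac12\Big(1+c+\sqrt{(1-c)^2+4cp}\Big)$$
(Corollary 4.6). Any positive turnover therefore rules out the rate $1/NT$, even when every snapshot is subcritical. For moving points of bounded speed and density, that rate is retained and no look-ahead is needed (Corollary 4.5).

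### 1.2 Related Work

**Spatio-temporal Interference.** Hu and Wager (2022) analyzed switchbacks under geometric mixing. Jia, Kallus and Yu (2023) added a static graph, and Jia et al. (2025) let the graph evolve. In the latter two models, states do not pass between individuals. Li and Wager (2022) do allow this, under a contraction condition that is a special case of ours. They develop a mean-field theory for Bernoulli assignment with a static graph, observed binary states and time-homogeneous transitions.

**Decaying Interference.** Leung (2022a) studied estimation when interference decays with network distance. Leung (2022b) and Faridani and Niehaus (2024) obtained optimal rates, within classes of designs and estimators, in spatial settings. Neighborhoods there grow polynomially, whereas our main case is exponential growth. Our exponent has the same form as the one Hu and Wager (2023) found for off-policy evaluation in partially observed MDPs. Their parameter measures the overlap of a *given* logging policy. Ours is a property of the network, and no choice of design removes it.

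**Minimax Design.** For one-period neighborhood interference, Kandiros, Pipis, Daskalakis and Harshaw (2024) introduced the conflict graph design. Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) proved minimax bounds. One could apply the conflict graph design to our problem by ignoring influence older than $r$ rounds. On tree-like networks its variance bound then scales as $\lambda^{2r}/NT$, which leads to the exponent $2/(2+2t_{\rm mix}\log\lambda)$. We reduce $\lambda^{2r}$ to $\lambda^r$ and show that the resulting exponent is optimal.

**Techniques.** Our design adapts exponential-shift clustering (Miller, Peng and Xu 2013). Random priorities were used in experiments by Ugander and Yin (2023), and polynomial extrapolation by Cortez, Eichhorn and Yu (2022). Lemma 3.6 is a standard contraction argument (Dobrushin 1970). Lemma A.1 is in the spirit of complete analyticity (Dobrushin and Shlosman 1987) and disagreement percolation (van den Berg and Maes 1994), and we prove it directly.

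## 2 Formulation

- **Basics.** There are $N\ge3$ individuals and $T$ rounds. A pair $v=(i,t)$ is a *point*, and $n=NT$ is the number of points. A treatment assignment $W$ gives each point an arm in $\{0,1\}$.

- **Interference Graphs.** Let $G=(G_1,\dots,G_T)$ be fixed undirected graphs on $[N]$. Write $\mathcal N_t(i)$ for $i$ together with its neighbors in $G_t$, and let $d=\max_{i,t}|\mathcal N_t(i)|$. For $v=(i,t)$, put
$$\mathcal N(v)=\mathcal N_t(i)\times\{t\},\qquad {\rm pa}(v)=\mathcal N_{t-1}(i)\times\{t-1\}.$$
We call ${\rm pa}(v)$ the *parents* of $v$. Points in round 1 have no parents.

- **Contagion.** Each point $y$ has a hidden state $S_y$ in an unknown finite set of arbitrary size. Given the past, the states in a round are drawn independently as
$$S_y\sim P_y(\,\cdot\mid S_{{\rm pa}(y)},W_{{\rm pa}(y)}).$$
The kernels $P_y$ are unknown and may differ arbitrarily between points.

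- **Outcomes.** We observe $Y_v=\mu_v(S_{\mathcal N(v)},W_{\mathcal N(v)})+\varepsilon_v$, where $\mu_v$ is an unknown function with values in $[0,1]$. The errors are independent of each other and exogenous, with mean $0$ and variance at most $\sigma^2$.

**Assumption 2.1 (Rapid Mixing with Contagion).** Let $\rho=e^{-1/t_{\rm mix}}$. For each point $y$ there are unknown weights $\theta_{yu}\ge0$ with $\sum_{u\in{\rm pa}(y)}\theta_{yu}\le\rho$ such that, for all $s,s',w$,

$$d_{\rm TV}\big(P_y(\cdot\mid s,w),\,P_y(\cdot\mid s',w)\big)\le\sum_{u\in{\rm pa}(y)}\theta_{yu}\mathbb 1(s_u\ne s'_u).$$

The dependence on treatments is unrestricted. If all the weight is on the individual's own previous state, we recover the rapid-mixing condition of Jia, Kallus and Yu (2023), on which Jia et al. (2025) build.

**Definition 2.2 (ATE and Minimax Risk).** Let $f_v(w)$ be the mean of $Y_v$ when the assignment is fixed at $w$. Define

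$$\Delta=\frac1n\sum_v\big(f_v(\mathbf 1)-f_v(\mathbf 0)\big),\qquad R^\star(G)=\inf_{\text{design},\,\widehat\Delta}\ \sup\ \mathbb E\big[(\widehat\Delta-\Delta)^2\big].$$

The supremum is over all models above that satisfy Assumption 2.1. A design may choose the treatments of round $t$ using $G$, $t_{\rm mix}$, its own randomness and all earlier outcomes. An estimator is any function of the data and that randomness.

The symbol $\lesssim$ hides constants that depend only on $t_{\rm mix}$, $\sigma$ and other parameters declared fixed. The symbol $\tilde\Theta$ also hides fixed powers of $\log n$. We set $r_0=\lceil t_{\rm mix}\log n\rceil$.

## 3 Preliminaries

### 3.1 Cones and Their Growth

**Definition 3.1 (Cones).** The *backward cone* of $v$ has layers

$$B_0(v)=\mathcal N(v),\qquad B_{\ell+1}(v)=\bigcup_{y\in B_\ell(v)}{\rm pa}(y).$$

The *forward cone* of $u$ has layers $F_\ell(u)=\{v:u\in B_\ell(v)\}$. The *average reach* is $m_\ell=\frac1n\sum_v|B_\ell(v)|$.

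Thus $B_\ell(v)$ consists of the points, $\ell$ rounds before $v$, that are joined to $v$ by a time-respecting path.

**Definition 3.2 (Growth).** For $A,\lambda\ge1$, the sequence $G$ has *$(A,\lambda)$-growth* if $|B_\ell(v)|\le A\lambda^\ell$ and $|F_\ell(v)|\le A\lambda^\ell$ for all $v$ and all $0\le\ell\le r_0$.

Taking $\ell=0$ shows that $d\le A$.

### 3.2 Design and Estimator

Suppose $G$ has $(A,\lambda)$-growth, and fix an integer $0\le r\le r_0$.

**Definition 3.3 (Cone Design).** Each point $v$ independently draws a *priority* $U_v\sim{\rm Exp}(1)$ and an arm $Z_v\sim{\rm Ber}(1/2)$. For each $\ell\le r$, it places the *bid* $U_v\lambda^\ell$ on every point of $B_\ell(v)$. Every point receives the arm of its lowest bidder.

Each point bids on itself, so $W$ is well defined. Ties have probability zero and are broken by a fixed rule. Assigning round $t$ requires only $G_t,\dots,G_{t+r}$.

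As $U_v\to0$, the point $v$ wins its whole truncated cone and behaves almost as if everyone had received $Z_v$. Such points are too rare to rely on. We instead use all points with moderately small priority and **extrapolate to priority zero**.

Let $k=\lceil\log_2n\rceil$, let $L_j$ be the Legendre polynomials, and put $Q(x)=\sum_{j<k}(-1)^j(2j+1)L_j(2x-1)$. Orthogonality gives

$$\int_0^1Q(x)q(x)\,dx=q(0)\ \text{ for every polynomial $q$ of degree}<k,\qquad\int_0^1Q^2=k^2.\tag{1}$$

**Definition 3.4 (Extrapolated Estimator).** Set

$$C_0=\frac{4t_{\rm mix}}{\rho^{3/2}(1-\sqrt\rho)},\qquad b=\frac1{2C_0d^2(r+1)A\lambda^r}.$$

The estimator is

$$\widehat\Delta=\frac1n\sum_v\xi_vY_v,\qquad\text{where}\quad \xi_v=2(2Z_v-1)\,\frac{e^{U_v}}{b}\,Q\Big(\frac{U_v}b\Big)\,\mathbb 1(U_v\le b).$$

The weights $\xi_v$ are i.i.d. Since $C_0\ge1$, we have $bA\le\lambda^{-r}$. By (1),

$$\mathbb E|\xi_v|\le2k\lesssim\log n,\qquad\mathbb E\xi_v^2\le4ek^2/b\lesssim d^2A\lambda^r\log^3n.\tag{2}$$

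**Proposition 3.5 (Bias Bound).** *Under Assumption 2.1, $|\mathbb E\widehat\Delta-\Delta|\lesssim(d^2\rho^r+1/n)\log n$.*

The proof is in Appendix A.

### 3.3 Influence and Common Ancestors

We define the influence $\gamma_{vu}$ of the state at $u$, and $a_{vu}$ of the treatment at $u$, on the outcome at $v$. Both equal $1$ for $u\in B_0(v)$, and both vanish outside the backward cone. For $u\in B_{\ell+1}(v)$, put

$$\gamma_{vu}=\sum_{y\in B_\ell(v):\,u\in{\rm pa}(y)}\gamma_{vy}\theta_{yu},\qquad a_{vu}=\sum_{y\in B_\ell(v):\,u\in{\rm pa}(y)}\gamma_{vy}.$$

By induction, for every $\ell\ge0$,

$$\sum_{u\in B_\ell(v)}\gamma_{vu}\le d\rho^\ell,\qquad\sum_{u\in B_\ell(v)}a_{vu}\le\bar a_\ell:=d^2\rho^{\ell-1}.\tag{3}$$

**Lemma 3.6 (Influence Bounds).** *For all assignments $w,w'$ and real numbers $(z_v)$,*

$$|f_v(w)-f_v(w')|\le\sum_ua_{vu}\mathbb 1(w_u\neq w_u'),\tag{4}$$

$${\rm Var}_w\Big(\sum_vz_vY_v\Big)\le\sigma^2\sum_vz_v^2+\sum_u\Big(\sum_v|z_v|\gamma_{vu}\Big)^2.\tag{5}$$

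*Proof.* Fix $w$, and consider the conditional mean of $Y_v$ given all states $\ell$ rounds before $v$. We claim that changing one of these states, $S_u$, moves it by at most $\gamma_{vu}$. This is clear for $\ell=0$. For the inductive step, couple the next round's states optimally, one coordinate at a time. The state at $y$ then disagrees with probability at most $\theta_{yu}$, which gives the recursion for $\gamma$.

Changing $w_u$ for $u\in B_0(v)$ moves $f_v$ by at most $1$. For $u\in B_{\ell+1}(v)$, it changes only the kernels of points with parent $u$. So the claim gives (4).

For (5), reveal the states one at a time, round by round. States in a round are conditionally independent. Hence the increment at $u$ of the Doob martingale of $\sum_vz_v\mu_v$ is at most $\sum_v|z_v|\gamma_{vu}$ in absolute value. Sum the squares and add the variance of the errors. ∎

In (5), two outcomes interact only through common ancestors. This is the multi-hop counterpart of the last interaction time of Jia et al. (2025).

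Let $\tilde f_v(w)$ be the value of $f_v$ after all treatments outside $\bigcup_{\ell\le r}B_\ell(v)$ are set to $0$. By (3) and (4),

$$\|f_v-\tilde f_v\|_\infty\lesssim d^2\rho^r.\tag{6}$$

## 4 Main Result: The Minimax Rate

### 4.1 Two General Bounds

**Proposition 4.1 (MSE of the Cone Design).** *Suppose Assumption 2.1 holds, $G$ has $(A,\lambda)$-growth and $r\le r_0$. Then*

$$\mathbb E(\widehat\Delta-\Delta)^2\lesssim d^6\log^7n\cdot\Big(\rho^{2r}+\frac{A\lambda^r}n+\Gamma\Big),\qquad\Gamma=\max_{0\le\ell\le r}\ \lambda^{\ell-r}\rho^{2\ell}\,\frac{\min\{N,A^2\lambda^{\ell+r}\}}n.$$

*The hidden constant depends only on $t_{\rm mix}$ and $\sigma$.*

The term $\Gamma$ accounts for one bidder disturbing many cones at once. The factor $\lambda^\ell$ in the bids keeps it small. The proof is in Appendix B.

**Proposition 4.2 (Few Sources Imply High Risk).** *Let $G$ be any graph sequence and let $\ell,M\ge1$ be integers. Suppose some set of at most $M$ points intersects $B_\ell(v)$ for at least $\varphi n$ points $v$. Then*

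$$R^\star(G)\ge2^{-20}\,(\varphi/\ell)^2\,\min\{\rho^{2\ell},1/M\}.$$

The idea is that treating a source may start one extra cascade, which is hard to notice among an unknown number of background cascades. The proof is in Appendix C.

### 4.2 Main Result

For $\lambda\ge1$, define

$$\alpha=\frac2{2+t_{\rm mix}\log\lambda},\qquad\psi_\lambda=\min\Big\{(NT)^{-\alpha},\ \frac1T\Big\}.$$

Let $\ell^\star$ be the largest integer $\ell$ with $\lambda^\ell\le N$ and $\lambda^\ell\rho^{-2\ell}\le n$.

**Theorem 4.3 (Minimax Rate).** *Fix $t_{\rm mix}>0$, $\sigma\ge0$ and $\lambda\ge1$. Let $N\ge\max\{3,\lambda/\rho^2\}$. For every graph sequence $G$ with $(A,\lambda)$-growth,*

$$\Big(\frac{m_{\ell^\star}}{A\lambda^{\ell^\star}}\Big)^2\frac{\psi_\lambda}{\log^2n}\ \lesssim\ R^\star(G)\ \lesssim\ A^8\log^7n\cdot\psi_\lambda.$$

*The upper bound is attained by a cone design with the extrapolated estimator. In particular, if $A$ and $\lambda^{\ell^\star}/m_{\ell^\star}$ are at most polylogarithmic in $n$, then $R^\star(G)=\tilde\Theta(\psi_\lambda)$.*

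*Proof.* Let $r^\star=\log n/\log(\lambda/\rho^2)$. Then $r^\star\le\frac12t_{\rm mix}\log n$ and

$$\rho^{2r^\star}=\lambda^{r^\star}/n=n^{-\alpha}.$$

**Upper bound.** Apply Proposition 4.1 with $r=\lceil r^\star\rceil$. We bound $\Gamma$ in two cases.

*Case A:* $\rho^2\lambda\ge1$. Using $N\le n$, we get $\Gamma\le\lambda^{-r}\max_{\ell\le r}(\rho^2\lambda)^\ell=\rho^{2r}$.

*Case B:* $\rho^2\lambda<1$. Using the other entry of the minimum, we get $\Gamma\le\max_{\ell\le r}A^2\lambda^\ell(\rho^2\lambda)^\ell/n\le A^2\lambda^r/n$.

In both cases the MSE is $\lesssim d^6A^2n^{-\alpha}\log^7n$.

Every sequence also has $(N,1)$-growth. With these parameters and $r=r_0$, Proposition 4.1 gives MSE $\lesssim d^6T^{-1}\log^7n$. Take the better of the two designs and use $d\le A$.

**Lower bound.** Write $\ell=\ell^\star$, so that $1\le\ell\le r^\star$. Draw $M=\lceil n/(A\lambda^\ell)\rceil\le2n/\lambda^\ell$ points independently and uniformly. Since $|B_\ell(v)|\le A\lambda^\ell$, they hit $B_\ell(v)$ with probability at least

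$$1-\exp\Big(-\frac{|B_\ell(v)|}{A\lambda^\ell}\Big)\ge\frac{|B_\ell(v)|}{2A\lambda^\ell}.$$

Some realization therefore satisfies the hypothesis of Proposition 4.2 with $\varphi=m_\ell/(2A\lambda^\ell)$. By the definition of $\ell^\star$, we have $\min\{\rho^{2\ell},1/M\}\ge\lambda^\ell/(2n)$. By its maximality, $\lambda^{\ell+1}\ge\min\{N,n^{1-\alpha}\}=n\psi_\lambda$. The bound follows because $\ell\lesssim\log n$. ∎

### 4.3 Implications

In this subsection, $t_{\rm mix}$ and $\sigma$ are fixed, $N$ is sufficiently large, and $T\ge t_{\rm mix}\log n$. The last condition ensures that at least half of the rounds come after round $\ell^\star$.

**Corollary 4.4 (Bounded Degree).** *Fix an integer $d\ge2$. The maximum of $R^\star(G)$ over sequences with all $|\mathcal N_t(i)|\le d$ is $\tilde\Theta(\psi_d)$.*

*Proof.* Every such sequence has $(d,d)$-growth. For the lower bound, let $q=\lfloor\log_dN\rfloor\ge\ell^\star$. Place at least half of the individuals in groups of size $d^q$, and label each group by the strings in $[d]^q$. In round $t$, join members of a group whose labels differ only in coordinate $t\bmod q$. For such an individual and $t>\ell^\star$, we have $|B_{\ell^\star}(i,t)|\ge d^{\ell^\star}$. Hence $m_{\ell^\star}\ge d^{\ell^\star}/4$. ∎

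For example, take $t_{\rm mix}=10$ and $d=2$, so that every snapshot is a matching. A fixed matching has $(2,1)$-growth and exponent $\alpha=1$. A changing matching can have $\alpha\approx0.22$.

**Corollary 4.5 (Moving Points).** *Fix $D$ and $\kappa,s>0$. Suppose individuals move in $\mathbb R^D$ by at most $s$ per round and are adjacent when within distance $\kappa$. Suppose also that every ball of radius $\kappa$ always contains at most polylogarithmically many individuals. Then $R^\star(G)=\tilde\Theta(1/NT)$, and this rate is attained by a design that uses only current positions.*

*Proof.* Let $\bar B_\ell(i,t)$ consist of the points $(j,t-\ell)$ such that $i$ and $j$ are within distance $(\ell+1)\kappa+2\ell s$ in round $t-\ell$. The triangle inequality gives $B_\ell\subseteq\bar B_\ell$. By a covering argument, for $\ell\le r_0$ each such set has polylogarithmic size, and each point lies in polylogarithmically many of them. So $G$ has $(A,1)$-growth with polylogarithmic $A$. Also $m_{\ell^\star}\ge1/2$, and Theorem 4.3 applies.

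To avoid look-ahead, let $v$ bid on $\bar B_\ell(v)$ instead of $B_\ell(v)$. Appendices A and B use only that the bidding sets contain the cones and obey these two size bounds, so Proposition 4.1 still holds. The bids on a round now depend only on the positions in that round. ∎

In the *dynamic Erdős–Rényi model*, each pair is an edge of $G_1$ independently with probability $c/N$. Between rounds, each pair is independently resampled from this law with probability $p$, and otherwise keeps its status.

**Corollary 4.6 (Dynamic Erdős–Rényi Graphs).** *Fix $c>0$ and $p\in(0,1]$. With the expectation taken over $G$,*

$$\mathbb E\,R^\star(G)=\tilde\Theta(\psi_\lambda),\qquad\lambda=\frac{1+c+\sqrt{(1-c)^2+4cp}}2.$$

The proof is in Appendix D. A fresh graph in every round gives $\lambda=1+c$. For $c<1$ and slow turnover, $\lambda=1+cp/(1-c)+O(p^2)$. At the critical density $c=1$ the dependence on turnover is steeper, with $\lambda=1+\sqrt p$.

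**Remark 4.7 (Scope).** The logarithmic factors are not optimized. If the maximal and average reach do not follow a common exponential rate, Propositions 4.1 and 4.2 still hold but need not match. The upper bounds in Corollaries 4.4 and 4.6 use look-ahead, and we do not determine the rate without it.

## Appendix A: Bias Analysis

We show that the mean outcome of $v$, as a function of its own priority, is very close to a polynomial of degree less than $k$ on $[0,b]$.

### A.1 Interactions of Every Order

Fix $v$. Let $\mathcal D$ be the directed acyclic graph whose vertices are the points of $\bigcup_{\ell\ge0}B_\ell(v)$ and one extra vertex $o$, with ${\rm pa}(o)=B_0(v)$. Edges run from parents to children.

A *system* assigns to each vertex a finite state space and a kernel that generates its state from its parents' states. The state space at $o$ is $\{0,1\}$, and the *value* of the system is the probability that $o$ has state $1$. For example, the model's kernels at a fixed assignment $w$, with the kernel ${\rm Ber}(\mu_v)$ at $o$, form a system of value $f_v(w)$.

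A system is *regular off $E$* if, for every vertex $y\notin E$, changing the state of one parent $u$ moves the kernel at $y$ by at most $\theta_{yu}$ in total variation. We always take $o\in E$.

Let $y_1,\dots,y_k$ be vertices, not necessarily distinct. A *$(y_1,\dots,y_k)$-family* is a collection of systems on common state spaces, indexed by $z\in\{0,1\}^k$, in which the kernel at each vertex $y$ depends on $z$ only through $(z_j:y_j=y)$. Its *mixed difference* is

$$\sum_z(-1)^{k-|z|}\,{\rm value}(z).$$

Let $J_E(y_1,\dots,y_k)$ be the supremum of the absolute mixed difference over all such families whose systems are regular off $E\cup\{y_1\}$. For $k=0$, set $J_E=1$.

**Lemma A.1 (Total Interaction Strength).** *For every $k\ge1$,*

$$\sum_{y_1,\dots,y_k}J_{\{o\}}(y_1,\dots,y_k)\le k!\,(C_0d)^k.$$

*Proof.* Write $\mathbf y=(y_2,\dots,y_k)$. Fixing $z_1$ in a $(y,\mathbf y)$-family leaves a $\mathbf y$-family. Therefore

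$$J_E(y,\mathbf y)\le2J_E(\mathbf y)\qquad\text{if }y\in E.\tag{7}$$

**Step 1: Moving a perturbation one round forward.** We claim that

$$J_E(y,\mathbf y)\le\sum_{y':\,y\in{\rm pa}(y')}\bar\theta_{y'y}\,J_{E\cup\{y\}}(y',\mathbf y)\qquad\text{if }y\notin E,\tag{8}$$

where $\bar\theta_{y'y}=1$ if $y'\in E$, and $\bar\theta_{y'y}=\theta_{y'y}$ otherwise.

Take a $(y,\mathbf y)$-family that is regular off $E\cup\{y\}$, and perform the following construction for each $(z_2,\dots,z_k)$. Replace the state at $y$ by a pair $(X^0,X^1)$. Given the parents, its components are drawn independently from the kernels for $z_1=0$ and $z_1=1$.

List the children of $y$. Let $\Sigma_q$ be the system in which the first $q$ children read $X^1$ and the others read $X^0$. The first and last of these systems have the original values for $z_1=0$ and $z_1=1$. Each is regular off $E\cup\{y\}$, because a child reads only one component of the pair.

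The systems $\Sigma_{q-1}$ and $\Sigma_q$ differ only in their kernels $P^0$ and $P^1$ at the $q$-th child $y'$. If $y'\in E$, leave these kernels as they are. If $y'\notin E$, regularity gives $e:=d_{\rm TV}(P^0,P^1)\le\theta:=\theta_{y'y}$ at every input. When $\theta=0$, the two values agree. Otherwise fix any probability vector $\pi$ and define probability kernels

$$R^1=\frac{(P^1-P^0)_+}\theta+\Big(1-\frac e\theta\Big)\pi,\qquad R^0=\frac{(P^0-P^1)_+}\theta+\Big(1-\frac e\theta\Big)\pi.$$

Then $P^1-P^0=\theta(R^1-R^0)$. The value is linear in the kernel at any single vertex. So ${\rm value}(\Sigma_q)-{\rm value}(\Sigma_{q-1})$ is $\theta$ times the difference of the values obtained with $R^1$ and $R^0$ at $y'$.

Every new kernel was built only from old kernels at the same vertex. Thus, for $j\ge2$, the index $z_j$ still acts only at $y_j$. The resulting pairs of systems form a $(y',\mathbf y)$-family that is regular off $E\cup\{y,y'\}$. Summing over $q$ and taking mixed differences in $z_2,\dots,z_k$ proves (8).

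**Step 2: Summing over paths.** Apply (8) repeatedly until the perturbation reaches $E$, and then apply (7). A directed path never revisits a vertex, so

$$J_E(y_1,\mathbf y)\le2\sum_{\mathcal P}\bar\theta(\mathcal P)\,J_{E\cup\mathcal P}(\mathbf y).$$

Here $\mathcal P$ ranges over directed paths from $y_1$ stopped at their first visit to $E$, and $\bar\theta(\mathcal P)$ is the product of the edge weights.

Over all starting vertices, the paths with exactly $\ell$ vertices outside $E$ have total weight at most $|E|d\rho^{\ell-1}$. For $\ell=0$ the total is $|E|$. For $\ell\ge1$, build the path backward. There are $|E|$ choices of endpoint and at most $d$ choices of its parent. Each further step has total weight at most $\rho$.

Let $M_k(m)$ be the maximum of $\sum_{y_1,\dots,y_k}J_E(y_1,\dots,y_k)$ over $|E|\le m$. We have shown that

$$M_k(m)\le\frac{2dm}\rho\sum_{\ell\ge0}\rho^\ell M_{k-1}(m+\ell),\qquad M_0=1.$$

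Unrolling, with $s=\ell_1+\dots+\ell_k$, gives

$$M_k(1)\le\Big(\frac{2d}\rho\Big)^k\sum_{\ell_1,\dots,\ell_k\ge0}\rho^s(1+s)^k.$$

The inequality $x^k\le k!e^x$ at $x=(1+s)/(2t_{\rm mix})$ yields $(1+s)^k\le k!(2t_{\rm mix})^k\rho^{-(1+s)/2}$. Summing the $k$ geometric series gives $M_k(1)\le k!(C_0d)^k$. ∎

### A.2 Smoothness in the Priority

**Lemma A.2 (Derivative Bound).** *Fix $v$ and $a\in\{0,1\}$. The function $g(x)=\mathbb E[\tilde f_v(W)\mid U_v=x,Z_v=a]$ extends smoothly to $x\ge0$, with $g(0)=\tilde f_v(a\mathbf 1)$ and $|g^{(k)}(x)|\le k!\,(2b)^{-k}$.*

*Proof.* Divide all bids by $x>0$, so that $v$ bids $\lambda^\ell$ on $B_\ell(v)$. For $v'\ne v$, realize $U_{v'}/x$ as the first arrival of a Poisson process of rate $x$. Give each arrival an independent fair arm, and let an arrival at time $\zeta$ bid $\zeta\lambda^{\ell'}$ on $B_{\ell'}(v')$ for $\ell'\le r$. Arrivals after the first never win, so the law of $W$ is unchanged.

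Only arrivals with $\zeta\le\lambda^r$ can underbid $v$. They form a Poisson process $\eta_x$ of intensity $x\nu$ on

$$\mathbb X=\{v':v'\neq v\}\times(0,\lambda^r]\times\{0,1\},$$

where $\nu$ is the product of counting measure, Lebesgue measure and ${\rm Ber}(1/2)$. Hence $\tilde f_v(W)=\Phi(\eta_x)$ for a function $\Phi$ that does not depend on $x$, and $\Phi(\emptyset)=\tilde f_v(a\mathbf 1)$. Thus

$$g(x)=e^{-x\nu(\mathbb X)}\sum_{j\ge0}\frac{x^j}{j!}\int\Phi(\{p_1,\dots,p_j\})\,d\nu^j.$$

This series defines an entire function. Write $D_p\Phi(\eta)=\Phi(\eta\cup\{p\})-\Phi(\eta)$. Differentiating term by term gives

$$g^{(k)}(x)=\int\mathbb E\big[D_{p_1}\cdots D_{p_k}\Phi(\eta_x)\big]\,d\nu^k.\tag{9}$$

For $u\in B_\ell(v)$ with $\ell\le r$, the treatment at $u$ depends only on the arrivals that underbid $v$ there. The set of such arrivals has $\nu$-measure at most

$$\sum_{\ell'\le r}|F_{\ell'}(u)|\,\lambda^{\ell-\ell'}\le(r+1)A\lambda^r.$$

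Older treatments are frozen at $0$ in $\tilde f_v$. So the kernel at a vertex $y$ of $\mathcal D$ depends only on the arrivals in a set $\mathbb X_y$ with $\nu(\mathbb X_y)\le d(r+1)A\lambda^r$.

Number the vertices of $\mathcal D$ as $1,\dots,q$. For $(i_1,\dots,i_k)\in\{0,\dots,q\}^k$, form the system whose kernel at $y$ uses the treatments computed from $\eta\cup\{p_j:y\le i_j\}$. Each kernel is one of the model's kernels, so this system is regular off $\{o\}$.

The quantity $D_{p_1}\cdots D_{p_k}\Phi(\eta)$ is the mixed difference of these systems over the corners $\{0,q\}^k$. It telescopes into the sum of the mixed differences over the unit cubes $\prod_j\{y_j-1,y_j\}$. Each cube is a $(y_1,\dots,y_k)$-family, and its mixed difference vanishes unless $p_j\in\mathbb X_{y_j}$ for every $j$. By (9) and Lemma A.1,

$$|g^{(k)}(x)|\le\sum_{y_1,\dots,y_k}J_{\{o\}}(y_1,\dots,y_k)\prod_j\nu(\mathbb X_{y_j})\le k!\big(C_0d^2(r+1)A\lambda^r\big)^k.\qquad∎$$

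**Proof of Proposition 3.5.** Write $g_a$ for the function in Lemma A.2. The factor $e^{U_v}$ in $\xi_v$ cancels the density of $U_v$, so

$$\mathbb E[\xi_v\tilde f_v(W)]=\int_0^1Q(x)\big(g_1(bx)-g_0(bx)\big)\,dx.$$

On $[0,b]$, each $g_a$ is within $2^{-k}\le1/n$ of its Taylor polynomial of degree $k-1$ at $0$. By (1), the integral is within $2k/n$ of $\tilde f_v(\mathbf 1)-\tilde f_v(\mathbf 0)$. By (2) and (6), replacing $\tilde f_v$ by $f_v$ on both sides costs $\lesssim d^2\rho^r\log n$. Finally, $\mathbb E[\xi_vY_v]=\mathbb E[\xi_vf_v(W)]$, and we average over $v$. ∎

## Appendix B: Proof of the MSE Bound (Proposition 4.1)

Write $n\widehat\Delta=V_1+V_2+V_3$, where

$$V_1=\sum_v\xi_v\big(Y_v-f_v(W)\big),\qquad V_2=\sum_v\xi_v(f_v-\tilde f_v)(W),\qquad V_3=\sum_v\xi_v\tilde f_v(W).$$

Put $s_1=(\mathbb E|\xi_v|)^2$ and $s_2=\mathbb E\xi_v^2$. By independence, all deterministic $h_v\ge0$ satisfy

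$$\mathbb E\Big(\sum_v|\xi_v|h_v\Big)^2\le s_2\sum_vh_v^2+s_1\Big(\sum_vh_v\Big)^2.\tag{10}$$

### B.1 Bounding the Noise and Truncation Terms

Condition on the priorities and arms and apply (5). Then (10) and (3) give

$$\mathbb EV_1^2\lesssim nd^2s_2+s_1\Big\|\sum_{\ell\ge0}x^\ell\Big\|_2^2,\qquad\text{where}\quad x^\ell_u=\sum_{v\in F_\ell(u)}\gamma_{vu}.$$

By (3), $\|x^\ell\|_1\le nd\rho^\ell$. For $\ell\le r$ we also have $\|x^\ell\|_\infty\le d\rho^\ell A\lambda^r$, and hence $\|x^\ell\|_2\le d\rho^\ell\sqrt{nA\lambda^r}$. For $\ell>r$ we use $\|x^\ell\|_2\le\|x^\ell\|_1$. The triangle inequality yields

$$\frac{\mathbb EV_1^2}{n^2}\lesssim\frac{d^2s_2}n+d^2s_1\Big(\frac{A\lambda^r}n+\rho^{2r}\Big).\tag{11}$$

By (6) and (10),

$$\frac{\mathbb EV_2^2}{n^2}\lesssim d^4\rho^{2r}\Big(\frac{s_2}n+s_1\Big).\tag{12}$$

### B.2 Bounding the Design Variance

Let $V_3^{(v')}$ be computed like $V_3$, but with the term of $v'$ deleted and its bids withdrawn. This is well defined, since every other point still bids on its own truncated cone. It does not depend on $(U_{v'},Z_{v'})$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) therefore gives

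$${\rm Var}(V_3)\le\sum_{v'}\mathbb E\big(V_3-V_3^{(v')}\big)^2.$$

Suppose $v\ne v'$ and $\xi_v\neq0$, so that $U_v\le b$. The withdrawal changes the treatment at $u\in B_\ell(v)$, $\ell\le r$, only if $v'$ had won $u$. This requires $u\in B_{\ell'}(v')$ and $U_{v'}\le b\lambda^{\ell-\ell'}$ for some $\ell'\le r$. Put

$$h^{\ell\ell'}_{vv'}=\sum_{u\in B_\ell(v)\cap B_{\ell'}(v')}a_{vu}.$$

By (4),

$$\big|V_3-V_3^{(v')}\big|\le|\xi_{v'}|+\sum_{\ell,\ell'\le r}\mathbb 1\big(U_{v'}\le b\lambda^{\ell-\ell'}\big)\sum_{v\ne v'}|\xi_v|h^{\ell\ell'}_{vv'}.\tag{13}$$

Fix $\ell,\ell'\le r$. We use three facts.

- By (3), each $h^{\ell\ell'}_{vv'}$ is at most $\bar a_\ell$.
- Each $u$ lies in at most $A\lambda^{\ell'}$ sets $B_{\ell'}(v')$. Hence $\sum_{v,v'}h^{\ell\ell'}_{vv'}\le n\bar a_\ell A\lambda^{\ell'}$.
- For fixed $v'$, the points $v$ with $h^{\ell\ell'}_{vv'}>0$ lie in a single round and belong to $\bigcup_{u\in B_{\ell'}(v')}F_\ell(u)$. There are at most $n_\ell:=\min\{N,A^2\lambda^{\ell+r}\}$ of them.

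The indicator in (13) is independent of $(\xi_v)_{v\ne v'}$ and has mean at most $b\lambda^{\ell-\ell'}$. By (10), the second moment of the $(\ell,\ell')$ term, summed over $v'$, is at most

$$b\lambda^{\ell-\ell'}\cdot n\bar a_\ell A\lambda^{\ell'}\cdot\bar a_\ell(s_2+s_1n_\ell)\lesssim nd^4\lambda^{\ell-r}\rho^{2\ell}(s_2+s_1n_\ell).$$

Here we used $bA\le\lambda^{-r}$. Applying Cauchy–Schwarz over the $(r+1)^2$ pairs $(\ell,\ell')$ gives

$$\frac{{\rm Var}(V_3)}{n^2}\lesssim d^4(r+1)^4\Big(\frac{s_2}n+s_1\Gamma\Big).\tag{14}$$

We have $n^2\,{\rm Var}(\widehat\Delta)\le3\big(\mathbb EV_1^2+\mathbb EV_2^2+{\rm Var}(V_3)\big)$. Insert (2) and $r+1\lesssim\log n$ into (11), (12) and (14), and add the squared bias from Proposition 3.5. ∎

## Appendix C: Proof of the Lower Bound (Proposition 4.2)

Call the given points *sources*, and call $v$ *covered* if $B_\ell(v)$ contains a source. Keep only the sources whose round lies in one residue class modulo $\ell$. Choose the class so that at least $\varphi'n$ points remain covered, where $\varphi'=\varphi/\ell$. Put

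$$\delta=\min\Big\{\rho^\ell,\ \frac1{128\sqrt M}\Big\}.$$

**Step 1: Cascades on a forest.** Let $s$ be a round containing sources. A point in round $s+1$ is *active* if it has a source as a parent. For $2\le j\le\ell$, a point in round $s+j$ is active if it has an active parent. Each active point selects one such parent. The windows $(s,s+\ell]$ are disjoint, so these definitions do not conflict.

Each covered $v$ selects an active point $y(v)\in B_0(v)$. Following the selected parents for $\ell$ steps leads from $y(v)$ to a source. Let $\mathcal V_u$ be the group of covered points that lead to the source $u$.

States are binary. With probability $\delta^{1/\ell}\le\rho$, an active point copies its selected parent. It copies the parent's *treatment* in the first round of the window, and the parent's *state* in later rounds. In all other cases the state is $0$. Assumption 2.1 holds, and

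$$(S_{y(v)})_{v\in\mathcal V_u}=W_u\,C_u.$$

Here the *cascade* $C_u$ is a random binary vector determined by the copying coins. Each coordinate has mean $\delta$. Different sources use disjoint coins, so their cascades are independent.

**Step 2: Two priors.** Let $H=\lfloor1/(8\delta)\rfloor$. Independently for each source, draw $K_u$ with

$$\mathbb P(K_u=j)=q_j:=\frac2{H+1}\sin^2\frac{\pi j}{H+1},\qquad1\le j\le H.$$

Let $(\beta_v)_{v\in\mathcal V_u}$ be the coordinatewise maximum of $K_u$ independent copies of $C_u$. Under hypothesis $h\in\{0,1\}$, set $\mu_v=\max\{\beta_v,\,hS_{y(v)}\}$ for covered $v$, and $\mu_v=0$ for all other $v$. There is no outcome noise. Each realization of $\beta$ defines a valid model.

Under $h=0$ we have $\Delta=0$. Under $h=1$ we have $\Delta=\frac\delta n\sum_{v\text{ covered}}(1-\beta_v)$. Since $\mathbb E\beta_v\le H\delta\le1/8$, Markov's inequality gives

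$$\mathbb P_1(\Delta\ge\varphi'\delta/2)\ge3/4.\tag{15}$$

**Step 3: The data barely distinguish the priors.** Condition on the randomness of the design, and reveal the groups $\mathcal V_u$ in time order. When the group of $u$ is revealed, $W_u$ is already determined by earlier groups. The triple $(K_u,\beta|_{\mathcal V_u},C_u)$ is independent of those groups. So the new outcome vector is distributed as the maximum of $K_u+hW_u$ independent cascades.

By data processing, the Hellinger affinity between its conditional laws under $h=0$ and $h=1$ is at least

$$\sum_{j=1}^{H-1}\sqrt{q_jq_{j+1}}=\cos\frac\pi{H+1}.$$

Summing out the groups from last to first shows that the two laws of the full data have affinity at least $\cos^M\frac\pi{H+1}$. Their total variation distance is therefore at most

$$\Big(1-\cos^{2M}\frac\pi{H+1}\Big)^{1/2}\le\frac{\pi\sqrt M}{H+1}\le8\pi\delta\sqrt M<\frac14.$$

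**Step 4: Conclusion.** Let $\tau=\varphi'\delta/4$. By Step 3, every estimator satisfies $\mathbb P_0(\widehat\Delta\ge\tau)+\mathbb P_1(\widehat\Delta<\tau)\ge3/4$. Together with (15), this gives

$$\mathbb P_0(|\widehat\Delta-\Delta|\ge\tau)+\mathbb P_1(|\widehat\Delta-\Delta|\ge\tau)\ge1/2.$$

One of the two priors thus has Bayes risk at least $\tau^2/4\ge2^{-20}\varphi'^2\min\{\rho^{2\ell},1/M\}$. ∎

## Appendix D: Growth of Dynamic Erdős–Rényi Graphs (Corollary 4.6)

The number $\lambda$ satisfies $(\lambda-c)(\lambda-1)=cp$ and $\max\{1,c\}<\lambda\le1+c$. Constants below may depend on $c$ and $p$.

**Exploration.** Extend the stationary graph process to all times. Fix $u=(j,s)$, and let

$$R_{-1}=\emptyset,\qquad R_0=\{j\},\qquad R_{h+1}=\bigcup_{i\in R_h}\mathcal N_{s+h}(i).$$

Then $|F_\ell(u)|=|R_{\ell+1}|$ whenever $s+\ell\le T$. By reversibility, $|B_\ell(i,t)|$ has the same law whenever $t>\ell$. In the remaining cases these layers are empty.

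Let $X_h=|R_h\setminus R_{h-1}|$. Step $h$ inspects the pairs between $R_h$ and its complement. A pair with an endpoint in $R_{h-1}$ was absent in the previous round, so it is now present with probability $cp/N$. The other pairs have never been inspected, so they are present with probability $c/N$. Given the past,

$$X_{h+1}\sim{\rm Bin}\Big(N-|R_h|,\ 1-(1-c/N)^{X_h}(1-cp/N)^{|R_{h-1}|}\Big).$$

Put $z_h=cX_h+cp|R_{h-1}|$ and $H_h=X_h+(\lambda-c)|R_{h-1}|$. Then $H_0=1$ and $(\lambda-c)|R_h|\le H_h\le|R_h|$. The equation for $\lambda$ gives $z_h+(\lambda-c)|R_h|=\lambda H_h$. Hence, for a constant $C$,

$$H_{h+1}=\lambda H_h+X_{h+1}-z_h,\qquad z_h-\frac{CH_h^2}N\le\mathbb E[X_{h+1}\mid\text{past}]\le z_h.\tag{16}$$

**Maximal reach.** For $0\le\omega\le1$, the binomial moment generating function and $z_h\le\lambda H_h$ give

$$\mathbb E[e^{\omega H_{h+1}}\mid\text{past}]\le e^{\omega(1+\omega)\lambda H_h}.$$

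Let $\chi=(1-1/\lambda)/4$. Start from $\omega_h=\chi\lambda^{-h}$ and set $\omega_{i-1}=\lambda\omega_i(1+\omega_i)$. Backward induction gives $\omega_i\le2\chi\lambda^{-i}$, because $\prod_{i\ge0}(1+2\chi\lambda^{-i})\le e^{1/2}<2$. Therefore

$$\mathbb E\exp(\chi\lambda^{-h}H_h)\le e^{2\chi}\le2.\tag{17}$$

By Markov's inequality and a union bound, $G$ has $(A,\lambda)$-growth with $A\lesssim\log n$ on an event $\mathcal E$ of probability $1-O(n^{-2})$. Since $R^\star\le1$ and $\psi_\lambda\ge1/n$, Theorem 4.3 gives the upper bound.

**Average reach.** By (17), $\mathbb EH_h^2\lesssim\lambda^{2h}$. Then (16) gives

$$\lambda^{-h-1}\,\mathbb EH_{h+1}\ge\lambda^{-h}\,\mathbb EH_h-C'\lambda^h/N.$$

Summing, we get $\mathbb E|R_h|\ge\lambda^h/2$ whenever $\lambda^h\le c_1N$, for a constant $c_1>0$. Since $|R_h|$ is nondecreasing in $h$ and $\lambda^{\ell^\star}\le N$, it follows that $\mathbb E|R_{\ell^\star+1}|\gtrsim\lambda^{\ell^\star}$.

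As $T\ge2\ell^\star$, we obtain $\mathbb Em_{\ell^\star}\gtrsim\lambda^{\ell^\star}$. The complement of $\mathcal E$ contributes only $O(N/n^2)$ to this expectation. For large $N$, Jensen's inequality therefore gives $\mathbb E[m_{\ell^\star}^2\mathbb 1_{\mathcal E}]\gtrsim\lambda^{2\ell^\star}$. Taking the expectation of the lower bound in Theorem 4.3 on $\mathcal E$ completes the proof. ∎
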